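# RATES OF LOCAL CONVERGENCE FOR GIBBS SAMPLING FOR HIDDEN MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

We study the Gibbs sampler for restoring a planar image whose pixels take finitely many values. The prior is any Markov random field with bounded interactions of finite range. The noise distributions are linearly independent and have a common component, and the data come from the model. We prove that, from the worst starting point, the sampler approximates the posterior marginals of the observed pixel values after a number of iterations that does not depend on the size of the image. The error is averaged over locations and over the data. No assumption of high temperature, monotonicity or strong signal is needed. For Gaussian, Poisson and erasure noise the conclusion holds in every dimension, outside a set of noise levels of arbitrarily small measure. The proof also confirms a conjecture of Rebeschini and van Handel on conditional mixing, for translation invariant planar fields with positive conditional probabilities.

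*Key words and phrases.* Gibbs sampler, image restoration, Markov random field, minorization, relative entropy, conditional mixing.

## 1. Introduction

Geman and Geman [11] proposed the Gibbs sampler as a tool for restoring images. A Markov random field serves as the prior, the pixels are observed with noise, and the posterior is explored one pixel at a time. Since images have very many pixels, it matters whether the number of passes through the image must grow with its size.

For hierarchical models much is known about the analogous question. Rosenthal [21] showed that a variance component model with $K$ groups of $J$ observations requires on the order of $1+\log K/\log J$ iterations, for large $K$ and $J$. Dimension-free bounds have since been obtained for wider classes of models ([2], [14]). Rosenthal attributed this speed in part to the conditional independence of the $K$ parameters. He cautioned against expecting anything comparable for the interacting parameters of image processing.

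There are good grounds for the caution. Image priors have phase transitions, and a Gibbs sampler for the prior alone may remain in one phase for a time exponential in the side length. Accordingly, the known bounds rest on some form of weak dependence. They cover fields satisfying spatial mixing conditions [10], and Ising priors with weak smoothing ([12], [7]). For the Ising model with independent random fields, [8] gives subpolynomial mixing under strong spatial mixing in expectation. These results do not reach a strongly coupled Potts prior, a line process or a frustrated texture model observed through heavy noise.

This paper treats all of these priors together. We measure convergence by the variation distance between the sampler and the posterior on a window of fixed size, averaged over the position of the window. This is the accuracy needed for pixelwise posterior means, credible sets and marginal mode restorations [17].

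Our answer is Theorem 1. Take a planar prior with finitely many pixel values and bounded interactions of finite range. Suppose that the noise distributions are linearly independent and overlap, and that the data come from the model. Then *a number of iterations independent of the image size makes the expected error smaller than $\varepsilon$, from the worst starting point.* One number serves for all priors of a given range and strength, and the signal may be arbitrarily weak. In higher dimensions we prove the same for most noise levels in the standard families.

The result has two limitations. The number of iterations is explicit in the plane, but it is far too large to serve as a stopping rule. Also, it concerns local marginals. In dimension three we show that the corresponding statement for variation distance on the whole image is false.

The proof has two parts. The first is a relative entropy version (Lemma 4) of the minorization lemma of [21]. It shows that the relative entropy per pixel becomes small in bounded time, whatever the data. The use of entropy in this role goes back to Holley [13]; see [16] for recent uses in inference with slowly mixing chains. In general, small entropy per pixel does not imply correct marginals, as the two phases of the Ising model show. The second part (Theorem 2) proves that it does so for the posteriors considered here.

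A key step is to show that the data make distant pixels irrelevant. Rebeschini and van Handel ([20], Section 5) conjectured that a mixing planar field of signs remains mixing when conditioned on a copy with independent sign errors, and they obtained a result for monotone fields. Theorem 3 proves the conjecture for translation invariant fields with positive conditional probabilities. The closest result we know without monotonicity is that of El Alaoui and Montanari [9]. They show that local estimators are nearly optimal on amenable graphs, in a model where a small fraction of the labels is revealed.

Section 2 recalls the Gibbs sampler. Section 3 defines the model and states the theorems. Section 4 proves the main lemma, and Section 5 proves the theorems and gives the lower bound. An Appendix collects facts about relative entropy.

## 2. The Gibbs sampler

Let $V$ be a set of $K$ sites, let $\mathcal S$ be a finite set, and let $g_v$, $v\in V$, be probability vectors on $\mathcal S$. Consider a distribution on $\mathcal S^V$ of the form

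$$\pi(x)\propto e^{U(x)}\prod_{v\in V}g_v(x_v), \tag{1}$$

where $U$ is real valued. An *update* at $v$ replaces $x_v$ by $s$ with probability proportional to $g_v(s)e^{U(x^{v,s})}$. Here $x^{v,s}$ is $x$ with coordinate $v$ set to $s$. This rule makes sense for every $x$, and it preserves $\pi$.

One *iteration* updates each site once, in a fixed but arbitrary order. We write $P$ for its transition matrix, so that $P^k(x,\cdot)$ is the law of the sampler after $k$ iterations from $x$.

## 3. Hidden Markov random fields and main result

Let $V=(\mathbb Z/N\mathbb Z)^d$ and $K=N^d$, with distances measured in the maximum norm. The image $\theta\in\mathcal S^V$ has prior

$$\mu(\theta)\propto\exp\Big(\sum_{u\in V}U_u(\theta)\Big), \tag{2}$$

where $|U_u|\le\beta$ and $U_u$ depends only on pixels within distance $r\ge1$ of $u$. The functions $U_u$ are otherwise arbitrary and may vary with $u$. In particular, a box with free or fixed boundary is a special case.

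A pixel may have components that are never observed, such as the line process of [11]. We therefore fix a map $\psi$ from $\mathcal S$ onto a set $\mathcal A$, and call $\psi(\theta_v)$ the *visible value* at $v$. The basic case is the identity map.

Given $\theta$, the observations $Y_v$ are independent, and $Y_v$ has density $f_{\psi(\theta_v)}$ with respect to a $\sigma$-finite measure. We discard points at which all the $f_a$ vanish. The posterior $\pi$ has the form (1), with $g_v(s)\propto f_{\psi(s)}(Y_v)$. We use two conditions on the noise.

**(N1)** The densities $f_a$, $a\in\mathcal A$, are linearly independent in $L^1$.

**(N2)** They overlap, in the sense that $\int\min_a f_a>0$.

A family of noise models $(f^t)_{t>0}$ will be called *additive* if two things hold. Each member satisfies (N1). Also, two conditionally independent observations with *exposures* $s$ and $t$ have a sufficient statistic which is an observation with exposure $s+t$.

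Examples are $N(ta,t)$ and $\mathrm{Poisson}(ta)$, for distinct positive grey levels $a$. Another is *erasure noise*, which shows $a$ with probability $1-e^{-t}$ and a blank otherwise. All three also satisfy (N2).

Fix a window size $m$. For a distribution $\rho$ on images, let $\rho_{v,m}$ be the law of the visible values on $v+\{0,\dots,m-1\}^d$, and put

$$\mathrm{dist}_m(\rho,\pi)=\frac1K\sum_{v\in V}\|\rho_{v,m}-\pi_{v,m}\|_{\rm var}.$$

Expectations are over data generated from the model.

**THEOREM 1.** *Fix $\mathcal S,\psi,r,\beta$ and $m$, and let $0<\varepsilon<1$.*

(a) *Let $d=2$, and let the noise satisfy* (N1) *and* (N2)*. There is a number $C$, depending only on the noise and on $\mathcal S,\psi,r,\beta,m$, such that*

$$E\max_x\ \mathrm{dist}_m\big(P^k(x,\cdot),\pi\big)\le\varepsilon \tag{3}$$

*for every $N$, every prior* (2)*, every updating order and every $k\ge\exp\exp\exp\exp(C\varepsilon^{-4})$.*

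(b) *Fix $d\ge2$ and an additive family. There is a number $k_0$, independent of $N$ and of the prior, with the following property. For every $N$ and every prior* (2)*, there is a set of exposures of Lebesgue measure at most $\varepsilon$ outside which* (3) *holds for every updating order and every $k\ge k_0$.*

Theorem 1 rests on a property of the posterior that involves no algorithm. Write $D(\cdot\|\cdot)$ for relative entropy.

**THEOREM 2.** *In the setting of Theorem* 1(a)*, there is $\delta>0$, independent of $N$ and of the prior, such that every data-dependent distribution $\rho$ on images satisfies*

$$E\,D(\rho\|\pi)\le\delta K\quad\Longrightarrow\quad E\,\mathrm{dist}_m(\rho,\pi)\le\varepsilon .$$

*One may take $1/\delta=\exp\exp\exp(C\varepsilon^{-4})$. In the setting of Theorem* 1(b)*, the implication holds for some such $\delta>0$, outside a set of exposures of measure at most $\varepsilon$ that does not depend on $\rho$.*

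For the last statement, take functions $U_u$ as in (2), indexed by $V$ or by $\mathbb Z^d$. A random field $\theta$ is *Gibbs on* a cube $B$ if the law of $\theta_B$ given $\theta_{B^c}$ is proportional to $\exp(\sum U_u)$, the sum being over the terms that involve $B$. It is then Gibbs on every subcube.

**THEOREM 3.** *Let $\theta$ be a translation invariant field on $\mathbb Z^2$ that is Gibbs on every square, and let the noise satisfy* (N1) *and* (N2)*. Put $\Lambda_n=[-n,n]^2$. For every finite set $W$,*

$$\lim_{n\to\infty}E\,\big\|\mathcal L(\psi(\theta_W)\mid Y,\theta_{\Lambda_n^c})-\mathcal L(\psi(\theta_W)\mid Y)\big\|_{\rm var}=0 .$$

REMARKS.

1. The maximum in (3) is inside the expectation. The starting point may thus be chosen by an adversary who has seen the data.

2. A single run of bounded length gives a nearly optimal restoration. Take $m=1$, let $k$ satisfy (3), and record the states at times $k,2k,\dots,nk$. Inequality (3) controls the conditional law of each record given the past, and the remaining fluctuations are martingale differences. So the empirical frequencies at a pixel are, on average, within $\varepsilon+\frac12(|\mathcal A|/n)^{1/2}$ of the posterior marginal. Reporting the most frequent value gives a misclassification rate within twice this amount of the Bayes rate.

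3. Estimated hyperparameters are allowed. Suppose the sampler uses data-dependent functions of range $r$ that are uniformly within $\eta$ of the $U_u$. This changes $\log\pi$ by at most $2\eta K$. By Lemma 5 and Theorem 2, inequality (3) still holds after a bounded number of iterations if $\eta\le\delta/4$.

4. Theorem 2 applies equally to variational approximations. It also says that conditioning on a data-dependent event of posterior probability at least $e^{-\delta K}$ hardly changes the local marginals, on average.

5. Condition (N1) cannot simply be dropped. If all the $f_a$ coincide, the sampler is run on the prior, and (3) fails for the low temperature Ising model.

6. Independent sign errors with probability in $(0,\frac12)$ satisfy (N1) and (N2). A translation invariant Markov field with positive conditional probabilities is Gibbs for a bounded interaction of finite range. Theorem 3 therefore covers this case of the conjecture in [20], without any mixing assumption on the prior. It does not settle the conjecture for fields that are not translation invariant.

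7. We do not know whether the exceptional set in Theorem 1(b) is needed when $d\ge3$. The glass transition under random pinning predicted in [3] suggests that it may be.

## 4. The main lemma

Lemma 2 of [21] turns an overlap $\varepsilon$ between transition probabilities into a geometric bound with an additive error. For a whole image the available overlap is exponentially small in $K$. The next lemma needs overlap only within each of many pieces, which become independent once some variable $Z$ is known. The cost of revealing $Z$ is multiplied by $\varepsilon$, so it does not accumulate over time.

**LEMMA 4.** *Let $P$ be a transition matrix on a finite product space, with stationary distribution $\pi$. Let $X,X'$ be consecutive states. Partition the coordinates into sets $G,B_1,\dots,B_n$, and put $Z=(X_G,X'_G)$. Suppose that when $X\sim\pi$, the pairs $(X_{B_i},X'_{B_i})$ are independent given $Z$, and that for some $0<\varepsilon<1$,*

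$$\mathcal L(X'_{B_i}\mid X_{B_i},Z)\ \ge\ \varepsilon\,\mathcal L(X'_{B_i}\mid Z),\qquad 1\le i\le n .$$

*Then for every $\nu\ll\pi$,*

$$D(\nu P\|\pi)\le(1-\varepsilon)D(\nu\|\pi)+\varepsilon D(Z),$$

*where $D(Z)$ is the relative entropy of the law of $Z$ when $X\sim\nu$ with respect to its law when $X\sim\pi$.*

PROOF. We use the notation $D(\cdot)$ and $D(\cdot\mid\cdot)$ for other relative entropies between the same two experiments. The law of $X'$ given $(X,Z)$ is the same in both.

Fix a value of $Z$. Let $\pi_i$ and $\pi'_i$ be the stationary conditional laws of $X_{B_i}$ and $X'_{B_i}$. The conditional kernel from $X$ to $X'$ is a product of kernels

$$\varepsilon\pi'_i+(1-\varepsilon)T_i,$$

where $T_i$ is a Markov kernel with $\pi_iT_i=\pi'_i$. It can be realized as follows. Choose a random set $I$ containing each index independently with probability $1-\varepsilon$. Apply $T_i$ for $i\in I$, and draw afresh from $\pi'_i$ for $i\notin I$.

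By convexity and data processing, the relative entropy of the output is at most the mean, over $I$, of the relative entropy of $(X_{B_i})_{i\in I}$. The reference law is a product, so fact (A3) of the Appendix applies. Averaging over $Z$ gives $D(X'\mid Z)\le(1-\varepsilon)D(X\mid Z)$. Hence

$$D(\nu P\|\pi)\le D(Z)+D(X'\mid Z)\le D(Z)+(1-\varepsilon)D(X\mid Z).$$

Finally, $D(Z)+D(X\mid Z)=D(X,Z)=D(\nu\|\pi)$. □

REMARK. When $G$ is empty, this is the familiar tensorization of a strong data processing inequality; see [19].

We now specialize to the Gibbs sampler.

**LEMMA 5.** *There is $C=C(d,r,\beta)$ such that, for all data, all updating orders, all $x$, all $k\ge1$ and all integers $L>4r$,*

$$D(P^k(x,\cdot)\|\pi)\le CK\Big[(1-e^{-CL^d})^{k-1}+\frac1L\Big].$$

PROOF. Put $b=(2r+1)^d\beta$. An update at $v$ selects $s$ with probability $g_v(s)e^{W_v}$. Here $|W_v|\le2b$, and $W_v$ depends only on $s$ and on the current values within distance $2r$ of $v$.

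This bound holds conditionally on the whole past. So for any set $G$, the values produced on $G$ during one iteration have a law within a factor $e^{\pm2b|G|}$ of $\prod_{v\in G}g_v$, whatever happened earlier. Since $\pi=\pi P$, the same applies to the stationary chain. It follows that

$$D(P(x,\cdot)\|\pi)\le4bK,\qquad D(Z)\le 8b|G|, \tag{4}$$

where $Z=(X_G,X'_G)$ and $\nu=P^k(x,\cdot)$ with $k\ge1$.

If $N<L$, let $G$ be empty and regard $V$ as a single cell. Otherwise represent coordinates by $0,\dots,N-1$, and let $G$ consist of the sites having some coordinate congruent to one of $0,\dots,4r-1$ modulo $L$. Then $|G|\le8rdK/L$. The complement of $G$ consists of cells of side at most $L$, at mutual distance greater than $4r$.

The stationary law of $(X,X')$ is proportional to

$$\exp\Big(\sum_uU_u(x)+\sum_vW_v(x,x')\Big)\prod_vg_v(x_v)g_v(x'_v).$$

No term in the exponent involves two cells, so the cells are independent given $Z$. At most $CL^d$ terms involve a given cell. Its conditional law is therefore within a factor $e^{\pm CL^d}$ of a product law. This gives the minorization in Lemma 4 with $\varepsilon=e^{-CL^d}$, after enlarging $C$. Iterating that lemma and using (4) proves the claim. □

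## 5. The proof of Theorem 1

The main task is Theorem 2. We first show that, for a field that is Gibbs on a large cube, the pixels outside add little to the data inside (Lemmas 6 and 7). We then show that a distribution of small relative entropy looks, on most cubes, like such a field with the correct visible law (Lemma 8).

Until the reduction from general windows, $m=1$. Constants $C,c>0$ may depend on $d,\mathcal S,r,\beta$ and the noise.

Let $\theta$ be Gibbs on a cube $B$ of side $L$, with an arbitrary law outside $B$. Let $Y$ be observations of $\theta$. At most $CL^{d-1}$ of the $U_u$ involve both $B$ and $B^c$, so

$$e^{-CL^{d-1}}\le\frac{\Pr(\theta_B=x\mid\theta_{B^c})}{\Pr(\theta_B=x)}\le e^{CL^{d-1}}. \tag{5}$$

By (N1) there are bounded functions $\varphi_a$ and a number $A\ge1$ with

$$\int\varphi_af_{a'}=\mathbf 1\{a=a'\},\qquad|\varphi_a|\le A. \tag{6}$$

For a probability vector $p$ on $\mathcal A$, write $p\cdot f=\sum_ap_af_a$, and let $|p|$ be its Euclidean norm. Pinsker's inequality and (6) give

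$$D(q\cdot f\,\|\,p\cdot f)\ge\frac{|q-p|^2}{2|\mathcal A|A^2}. \tag{7}$$

Let $M_v(\mathcal F)$ be the conditional law of $\psi(\theta_v)$ given $\mathcal F$, viewed as a vector. For $\mathcal F\subset\mathcal G$,

$$E|M_v(\mathcal G)-M_v(\mathcal F)|^2=E|M_v(\mathcal G)|^2-E|M_v(\mathcal F)|^2. \tag{8}$$

We measure the influence of the outside by

$$\Gamma_B(\theta)=\frac1{|B|}\sum_{v\in B}E\,|M_v(\theta_{B^c},Y_B)-M_v(Y_B)|^2 .$$

The next lemma adapts the argument of Aizenman and Wehr [1], which compares bulk fluctuations of the disorder with a boundary term. Quantitative versions appear in [4] and [5]. Without monotonicity, that argument controls signed spatial averages. Here we replace a few observations by pure noise. Bayes' rule then gives every local contribution the same sign, and this controls a mean square.

Under (N2), fix $\alpha\in(0,\frac12]$ and a density $f_*$ such that $f_a\ge\alpha f_*$ for all $a$.

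**LEMMA 6.** *Let $d=2$, and assume* (N1) *and* (N2)*. For an integer $R\ge2$, put $n=\lceil R^2e^{2R^2/\alpha}\rceil$ and $w=R^{2n}$. If $\theta$ is Gibbs on a square $B$ of side $w$, then $\Gamma_B(\theta)\le C/R$.*

PROOF. *Step 1: choice of scale.* For $0\le j\le n$, partition $B$ into squares of side $R^{2j}$. Let $Q_j(v)$ be the one containing $v$, and put

$$p_v^j=M_v(Y_{Q_j(v)\setminus v}),\qquad q_v^j=M_v(\theta_{Q_j(v)^c},Y_{Q_j(v)\setminus v}).$$

Bayes' formula defines these for all values of the conditioning variables. Each is an average of conditional laws of $\psi(\theta_v)$ given all the other pixels. So all their entries are at least some constant $c_0>0$.

The sequence $p_v^j$ is a martingale in $j$. By conditional independence, $q_v^j=M_v(\theta_{Q_j(v)^c},Y_{B\setminus v})$, so $q_v^j$ is a reverse martingale. By (8), the mean squared increments of each sequence sum to at most 1. We may therefore fix $j<n$ such that

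$$\frac1{|B|}\sum_{v\in B}\gamma_v^2\le\frac2n,\qquad\text{where }\ \gamma_v^2=E|p_v^{j+1}-p_v^j|^2+E|q_v^{j+1}-q_v^j|^2 . \tag{9}$$

Put $I_v=E\,D(q_v^j\cdot f\,\|\,p_v^j\cdot f)$. By (8) and (7),

$$E|q_v^n-p_v^n|^2\le E|q_v^j-p_v^j|^2\le CI_v .$$

The two vectors in the definition of $\Gamma_B$ arise from $q_v^n$ and $p_v^n$ through the map

$$p\mapsto\big(p_af_a(Y_v)\,/\,p\cdot f(Y_v)\big)_{a\in\mathcal A}.$$

On vectors with entries at least $c_0$, this map is Lipschitz uniformly in $Y_v$. It thus suffices to show that the average of $I_v$ over $B$ is at most $C/R$.

*Step 2: a bounded function with negative mean derivatives.* For a square $Q$ of any level $i$, let $\Delta_Q$ be the logarithm of the density of $Y_Q$ given $\theta_{Q^c}$, minus the logarithm of its unconditional density. By (5),

$$|\Delta_Q|\le C\,\mathrm{side}(Q) \tag{10}$$

for all values of $\theta$ and $Y$. For $v\in Q$, we can write $\Delta_Q$ as a term not involving $Y_v$, plus $\ell_v^i(Y_v)$, where

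$$\ell_v^i(y)=\log\frac{q_v^i\cdot f(y)}{p_v^i\cdot f(y)} .$$

Since all entries are at least $c_0$, we have, uniformly in $y$,

$$|\ell_v^i|\le C,\qquad|\ell_v^{j+1}-\ell_v^j|\le C\big(|p_v^{j+1}-p_v^j|+|q_v^{j+1}-q_v^j|\big). \tag{11}$$

Now generate the observations as follows. Given $\theta$, take independent variables

$$\omega_v\sim\mathrm{Bernoulli}(\alpha),\qquad Y_v^1\sim f_*,\qquad Y_v^0\sim\frac{f_{\psi(\theta_v)}-\alpha f_*}{1-\alpha},$$

and set $Y_v=Y_v^{\omega_v}$. Let $\nabla_vF$ be the value of $F$ with $\omega_v=1$ minus its value with $\omega_v=0$. Then

$$\nabla_v\Delta_{Q_i(v)}=\ell_v^i(Y_v^1)-\ell_v^i(Y_v^0).$$

Given the variables that determine $q_v^j$, the observation $Y_v$ has density $q_v^j\cdot f$. Hence

$$I_v=E\,\ell_v^j(Y_v)=\alpha E\,\ell_v^j(Y_v^1)+(1-\alpha)E\,\ell_v^j(Y_v^0).$$

The variable $Y_v^1$ is independent of $\theta$ and of the other observations. Also, $p_v^j$ is the conditional mean of $q_v^j$ given $Y_{Q_j(v)\setminus v}$. Jensen's inequality therefore gives $E\,\ell_v^j(Y_v^1)\le0$. Consequently

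$$E\,\nabla_v\Delta_{Q_j(v)}=\frac{E\,\ell_v^j(Y_v^1)-I_v}{1-\alpha}\le-I_v . \tag{12}$$

*Step 3: perturbation.* Fix a square $Q$ of level $j+1$, with side $L=R^{2j+2}$. For $0\le s\le R/L$, let $E_s$ denote expectation when the $\omega_v$, $v\in Q$, have parameter $\alpha+s$. Note that $s\le\frac12$. The functions $\Delta$, $p$ and $q$ are left unchanged; only the law of their arguments varies.

Restricted to the $\omega_v$ in a set $F\subset Q$, the likelihood ratio of the new law to the old has second moment

$$\Big(1+\frac{s^2}{\alpha(1-\alpha)}\Big)^{|F|}\le e^{2s^2|F|/\alpha}. \tag{13}$$

Let $v\in Q$. The bounded variable $\nabla_v\Delta_{Q_j(v)}$ depends on $\omega$ only within $Q_j(v)$, and $s^2|Q_j(v)|\le R^{-2}$. By (13), the relevant likelihood ratio has variance at most $C/R^2$. So (12) and the Cauchy–Schwarz inequality give

$$E_s\nabla_v\Delta_{Q_j(v)}\le-I_v+C/R .$$

Similarly, since $s^2|Q|\le R^2$, inequalities (11) and (13) give

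$$E_s\big|\nabla_v\Delta_Q-\nabla_v\Delta_{Q_j(v)}\big|\le Ce^{R^2/\alpha}\gamma_v .$$

Differentiating the Bernoulli product measure shows that $\frac{d}{ds}E_s\Delta_Q=\sum_{v\in Q}E_s\nabla_v\Delta_Q$. We integrate from $0$ to $R/L$ and use (10), to obtain

$$-CL\le\frac RL\sum_{v\in Q}\Big(-I_v+\frac CR+Ce^{R^2/\alpha}\gamma_v\Big).$$

Divide by $RL$, recall that $|Q|=L^2$, and average over $Q$. By (9),

$$\frac1{|B|}\sum_{v\in B}I_v\le\frac CR+Ce^{R^2/\alpha}\sqrt{2/n}\le\frac{C'}R .\qquad\square$$

In higher dimensions we use an extra observation instead. This device is standard; compare [18] and [9]. For an additive family, let $Y^t$ denote data with exposure $t$, and put

$$\Phi_B(t;\theta)=\frac1{|B|}\sum_{v\in B}E|M_v(Y_B^t)|^2 .$$

This lies in $[0,1]$ and is nondecreasing in $t$. It depends on $\theta$ only through the law of $\psi(\theta_B)$.

**LEMMA 7.** *Fix an additive family, and let $\theta$ be Gibbs on a cube $B$ of side $w$. At exposure $t$, for every $s>0$,*

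$$\Gamma_B(\theta)\le\Phi_B(t+s;\theta)-\Phi_B(t;\theta)+C_s/w,$$

*where $C_s$ does not depend on $t$, $w$ or the law of $\theta$.*

PROOF. Order the sites of $B$, and let $Y'_B$ be further observations with exposure $s$. Put

$$p_v=M_v(Y_B,Y'_{<v}),\qquad q_v=M_v(\theta_{B^c},Y_B,Y'_{<v}).$$

By the chain rule for mutual information, data processing and (5),

$$\sum_{v\in B}E\,D(q_v\cdot f^s\,\|\,p_v\cdot f^s)=I(\theta_{B^c};Y'_B\mid Y_B)\le I(\theta_{B^c};\theta_B)\le Cw^{d-1}.$$

Hence $\sum_v(E|q_v|^2-E|p_v|^2)\le C_sw^{d-1}$, by (7) and (8). Moreover,

$$E|M_v(\theta_{B^c},Y_B)|^2\le E|q_v|^2,\qquad E|p_v|^2\le E|M_v(Y_B,Y'_B)|^2 .$$

By additivity, the last quantity averages to $\Phi_B(t+s;\theta)$. Now apply (8) to $\Gamma_B$. □

These lemmas cannot be applied directly to the output of the sampler, because its values outside $B$ may depend on the data inside $B$ in an arbitrary way. The next lemma removes this difficulty. Its first step is a finite form of the variational principle of Lanford and Ruelle [15]. We write $\rho_v$ and $\pi_v$ for $\rho_{v,1}$ and $\pi_{v,1}$.

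**LEMMA 8.** *Assume* (N1)*. Let $\theta\sim\mu$, and suppose that $E\,D(\rho\|\pi)\le\delta K$. Let $\mathcal B$ be a family of cubes of side $w$, at mutual distance greater than $2r$, that covers at least half of $V$. Then there are a field $\hat\theta$, Gibbs on every $B\in\mathcal B$, and numbers $\eta_B$ such that*

$$\|\mathcal L(\psi(\hat\theta_B))-\mathcal L(\psi(\theta_B))\|_{\rm var}\le\eta_B, \tag{14}$$

$$\frac1{|B|}\sum_{v\in B}E|\rho_v-\pi_v|\le\Gamma_B(\theta)^{1/2}+\Gamma_B(\hat\theta)^{1/2}+\eta_B . \tag{15}$$

*The average of the $\eta_B$ is at most $C_1^{w^d}\sqrt\delta$, where $C_1$ depends only on $|\mathcal A|$ and on the number $A$ in* (6)*.*

PROOF. Given $Y$, draw $\sigma$ from $\rho$. By the chain rule, the law of $(\sigma,Y)$ has relative entropy at most $\delta K$ with respect to the law of $(\theta,Y)$.

Let $G$ be the set of uncovered sites. Set $\hat\theta_G=\sigma_G$, and draw the rest of $\hat\theta$ from $\mu$ conditioned on these values. Let $\hat Y$ be fresh observations of $\hat\theta$. No $U_u$ involves two cubes, so under $\mu$ the cubes are independent given the values on $G$. The field $\hat\theta$ is Gibbs on each cube.

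Let $\kappa_B$ be the relative entropy of $\mathcal L(\sigma_G,\sigma_B,Y_B)$ with respect to $\mathcal L(\hat\theta_G,\hat\theta_B,\hat Y_B)$. Let

$$\kappa'_B=E\,D\big(\mathcal L(\sigma_B\mid\sigma_G,Y)\ \big\|\ \pi(x_B\in\cdot\mid x_G=\sigma_G)\big).$$

The pairs $(\theta_B,Y_B)$ are independent given $\theta_G$, and the $\theta_B$ are independent given $(\theta_G,Y)$. The chain rule and (A3) therefore give

$$\sum_B\kappa_B\le\delta K,\qquad\sum_B\kappa'_B\le\delta K .$$

Put $\tau_B=(\kappa_B+\kappa'_B)^{1/2}$. Since $|\mathcal B|\ge K/(2w^d)$, the average of the $\tau_B$ is at most $2(\delta w^d)^{1/2}$.

By Pinsker's inequality, the laws of $Y_B$ and $\hat Y_B$ are within $\tau_B$. By (6), for $a\in\mathcal A^B$,

$$\Pr(\psi(\theta_B)=a)=E\prod_{v\in B}\varphi_{a_v}(Y_v),$$

and the same identity holds for $(\hat\theta,\hat Y)$. Hence

$$\|\mathcal L(\psi(\hat\theta_B))-\mathcal L(\psi(\theta_B))\|_{\rm var}\le(|\mathcal A|A)^{|B|}\tau_B . \tag{16}$$

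Both fields are observed through the same noise. So (16) also bounds the distance between the laws of $(\psi(\hat\theta_B),\hat Y_B)$ and $(\psi(\theta_B),Y_B)$.

Fix $v\in B$. Let $h(\xi,y)$ be the law of $\psi(\theta_v)$ given $\theta_G=\xi$ and $Y_B=y$. It is also the law given all pixels outside $B$ and all the data, and the same function $h$ serves for $\hat\theta$. Let $p(y)$ be the law of $\psi(\theta_v)$ given $Y_B=y$, and define $\hat p(y)$ likewise from $(\hat\theta,\hat Y)$. Then

$$\begin{aligned}
E|\rho_v-p(Y_B)|&\le E|h(\sigma_G,Y_B)-p(Y_B)|+2\tau_B\\
&\le E|h(\hat\theta_G,\hat Y_B)-p(\hat Y_B)|+4\tau_B\\
&\le E|h(\hat\theta_G,\hat Y_B)-\hat p(\hat Y_B)|+8(|\mathcal A|A)^{|B|}\tau_B .
\end{aligned}$$

For the first line, $\rho_v$ is the conditional mean given $Y$ of $\mathcal L(\psi(\sigma_v)\mid\sigma_G,Y)$. We apply Jensen's inequality, and then Pinsker's inequality with $\kappa'_B$. The second line uses Pinsker's inequality with $\kappa_B$. The third uses (16) and (A4).

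Similarly $\pi_v=E[h(\theta_G,Y_B)\mid Y]$, so

$$E|\pi_v-p(Y_B)|\le E|h(\theta_G,Y_B)-p(Y_B)| .$$

Add the two bounds, average over $v$, and apply the Cauchy–Schwarz inequality. This proves the lemma with $\eta_B=8(|\mathcal A|A)^{|B|}\tau_B$. □

PROOF OF THEOREM 2. It suffices to take $\varepsilon\le\frac12$ and obtain the conclusions with a fixed multiple of $\varepsilon$. First let $m=1$.

We shall choose a side length $w\ge4dr/\varepsilon$. Put $N_0=2d(w+2r)/\varepsilon$. If $N<N_0$, Pinsker's inequality gives $E\|\rho-\pi\|_{\rm var}\le\varepsilon$ as soon as $\delta\le\varepsilon^2/N_0^d$. If $N\ge N_0$, place cubes of side $w$ on a grid of spacing $w+2r$. They cover all but a fraction $\varepsilon$ of $V$, and Lemma 8 applies. We take

$$\delta=\min\big\{\varepsilon^2N_0^{-d},\ \varepsilon^4C_1^{-2w^d}\big\},$$

so that the $\eta_B$ average at most $\varepsilon^2$. By (15), it remains to bound the averages of $\Gamma_B(\theta)$ and $\Gamma_B(\hat\theta)$ by a fixed multiple of $\varepsilon^2$.

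In the planar case, take $w$ from Lemma 6 with $R=\lceil C\varepsilon^{-2}\rceil$ and $C$ large. That lemma applies to both fields. Since $w\le\exp\exp(C\varepsilon^{-4})$ for a larger $C$, the stated value of $\delta$ follows.

For an additive family, put $s=\varepsilon^3$ and take $w\ge C_s/\varepsilon^2$. Let $S(t)$ be the average over $\mathcal B$ of $\Phi_B(t+s;\theta)-\Phi_B(t;\theta)$. Since $\Phi_B$ is monotone with values in $[0,1]$, we have $\int_0^\infty S(t)\,dt\le s$. The set

$$\mathcal E=(0,\varepsilon]\cup\{t:S(t)>\varepsilon^2\}$$

therefore has measure at most $2\varepsilon$, and it does not depend on $\rho$.

One value of $A$ serves for all $t>\varepsilon$. Indeed, take the functions $\varphi_a$ for exposure $\varepsilon$, and form their conditional expectations given the sufficient statistic of exposure $t$. Thus $\delta$ does not depend on $t$.

By (14) and (A4), $\Phi_B(\cdot\,;\hat\theta)$ and $\Phi_B(\cdot\,;\theta)$ differ by at most $2\eta_B$ at every exposure. For $t\notin\mathcal E$, Lemma 7 now shows that $\Gamma_B(\theta)$ averages at most $2\varepsilon^2$, and that $\Gamma_B(\hat\theta)$ averages at most $6\varepsilon^2$. This completes the case $m=1$.

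Now let $m$ be arbitrary. Pinsker's inequality again handles $N\le(dm+2r)/\varepsilon$. For larger $N$, insert fewer than $m$ consecutive layers of dummy pixels in each direction, so that $m$ divides the side length. Give these pixels independent uniform priors, observe them like the others, and extend $\rho$ by their exact posterior. The relative entropy is unchanged, and the range is at most $r+m$. At most a fraction $dm/N\le\varepsilon$ of the original windows is cut by the new layers.

The enlarged torus has $m^d$ tilings by aligned windows. In each tiling, regard a tile as a single pixel. This gives a model of the same kind, with at least $K/m^d$ pixels and with $\beta$ replaced by $m^d\beta$. Product noise inherits (N1), (N2) and additivity. Apply the case $m=1$ to each tiling and average. For additive families, take the union of the $m^d$ exceptional sets. □

PROOF OF THEOREM 1. Let $\delta$ be as in Theorem 2. Take $L=\lceil C/\delta\rceil$ in Lemma 5, with $C$ large. For $k\ge\exp(C'L^d)$ it gives $D(P^k(x,\cdot)\|\pi)\le\delta K$, for all data and all $x$. Let $x(Y)$ be the first maximizer in (3), in some fixed ordering of the images. Apply Theorem 2 to $\rho=P^k(x(Y),\cdot)$. □

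PROOF OF THEOREM 3. Grouping pixels into tiles reduces the claim to $W=\{0\}$. By (8), the numbers

$$e_n=E|M_0(Y,\theta_{\Lambda_n^c})-M_0(Y)|^2$$

are nonincreasing. Let $B$ be a square of side $w$ as in Lemma 6. For $v\in B$,

$$\sigma(Y_B)\subset\sigma(Y)\subset\sigma(Y,\theta_{(v+\Lambda_w)^c})\subset\sigma(Y,\theta_{B^c}),$$

and $M_v(Y,\theta_{B^c})=M_v(Y_B,\theta_{B^c})$. Translation invariance and (8) give $e_w\le\Gamma_B(\theta)\le C/R$. Let $R\to\infty$. □

REMARK. *On lower bounds.* The local distance in Theorem 1(b) cannot be replaced by variation distance, even when nothing is hidden. The example below is Wegner's gauge model [22]. Its topological bottleneck is familiar from coding theory [6]. The point here is that sparse data do not remove it.

**PROPOSITION 9.** *Let $d=3$ and $\mathcal S=(\mathbb Z/2\mathbb Z)^3$, and let $\psi$ be the identity. There are a translation invariant interaction with $r=1$ and numbers $c,t_0>0$ with the following property. Under erasure noise with exposure $t\le t_0$, with probability tending to* 1 *as $N\to\infty$, there is an $x$ such that*

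$$\|P^k(x,\cdot)-\pi\|_{\rm var}\ge\tfrac14\qquad\text{for all }k\le e^{cN}.$$

PROOF. Attach the three bits of $\theta_v$ to the three edges leaving $v$ in the positive directions. Sums of bits are taken modulo 2. Let $F(\theta)$ be the set of unit faces whose four edges have odd sum. Take $\mu(\theta)\propto e^{-\lambda|F(\theta)|}$, with $\lambda$ large.

Split $F(\theta)$ into clusters, calling two faces adjacent if they belong to a common unit cube. Call a cluster small if it has at most $N/100$ faces. Each unit cube has an even number of faces in a cluster $\gamma$, so $\gamma$ is a cycle of the dual lattice. If $\gamma$ is small, this cycle bounds a dual surface inside its bounding box. That is, $\gamma=F(\chi_\gamma)$ for an edge configuration $\chi_\gamma$ supported near that box. Fix one choice of $\chi_\gamma$ for each small $\gamma$.

Let $\Omega$ be the event that all clusters are small. The union $H$ of the other clusters equals $F(\theta+\sum_{\gamma\text{ small}}\chi_\gamma)$. So $H=F(\chi)$ for some $\chi$, which we may choose to depend only on $H$. Adding $\chi$ is injective and removes $H$. A given $H$ therefore occurs with probability at most $e^{-\lambda|H|}$. There are at most $3KC^i$ connected sets of $i$ faces, with $C$ an absolute constant. Hence, for some $c>0$ and all large $N$,

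$$\mu(\Omega^c)\le\exp\Big(\sum_{i>N/100}3KC^ie^{-\lambda i}\Big)-1\le e^{-4cN}.$$

Since $E\pi(\Omega^c)=\mu(\Omega^c)$, we have $\pi(\Omega^c)\le e^{-2cN}$ with probability tending to 1.

For $\theta\in\Omega$, the corrected configuration $\theta+\sum_\gamma\chi_\gamma$ has no odd faces. Its sum along a straight loop around the torus in the first direction is therefore the same for all such loops. Call this bit $\iota(\theta)$. If two elements of $\Omega$ differ at one pixel, their corrected configurations differ only within distance $N/10$ of that pixel. Using a loop that avoids this region shows that they have the same bit.

For small $t_0$, the observed pixels form a subcritical percolation. With probability tending to 1, their edges form components of diameter less than $N/100$. Let $\zeta$ be the indicator of the edges joining the planes $v_1=0$ and $v_1=1$. It has no odd faces, and its loop sum is 1. On each observed component it is the gradient of a function on the vertices. Subtracting a gradient, we may assume that $\zeta$ vanishes on all observed edges.

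The map $\theta\mapsto\theta+\zeta$ then preserves $\pi$ and $\Omega$, and it changes $\iota$. So each of the two sets $\Omega\cap\{\iota=i\}$ has posterior probability at most $\frac12$.

The chain started from $\pi$ has law $\pi$ after every update. It visits $\Omega^c$ during the first $e^{cN}$ iterations with probability at most $(Ke^{cN}+1)e^{-2cN}\le\frac14$. Hence from some $x$ it stays in $\Omega$, and so keeps its bit, with probability at least $\frac34$. □

## APPENDIX

**Variation distance and relative entropy.** We use $\|\rho-\pi\|_{\rm var}=\sup_F|\rho(F)-\pi(F)|$ and $D(\rho\|\pi)=\int\log(d\rho/d\pi)\,d\rho$. The following facts are standard.

**(A1)** Relative entropy is nonnegative and jointly convex. It does not increase when the same kernel is applied to both laws (data processing). For two laws of a pair $(X,Z)$, it satisfies the chain rule $D(X,Z)=D(Z)+D(X\mid Z)$, where the conditional term is averaged under the first law.

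**(A2)** Pinsker's inequality states that $\|\rho-\pi\|_{\rm var}^2\le\frac12D(\rho\|\pi)$.

**(A3)** Let $\pi=\prod_i\pi_i$ be a product law, and put

$$\delta_i=E_\rho\, D\big(\rho(x_i\in\cdot\mid x_{<i})\,\|\,\pi_i\big).$$

The chain rule gives $\sum_i\delta_i=D(\rho\|\pi)$. By convexity, conditioning on fewer coordinates can only decrease $\delta_i$. So $D(\rho_I\|\pi_I)\le\sum_{i\in I}\delta_i$ for every set $I$. In particular,

$$\sum_iD(\rho_i\|\pi_i)\le D(\rho\|\pi).$$

Also, if a random set $I$ contains each index with probability $1-\varepsilon$, then $E\,D(\rho_I\|\pi_I)\le(1-\varepsilon)D(\rho\|\pi)$.

**(A4)** Let $(X,Y)$ and $(\hat X,\hat Y)$ have joint laws within variation distance $\eta$, where $X$ and $\hat X$ take values in a finite set. Let $p(y)$ and $\hat p(y)$ be their conditional laws given the second coordinate. Then

$$E|\hat p(\hat Y)-p(\hat Y)|\le4\eta,\qquad\big|E|\hat p(\hat Y)|^2-E|p(Y)|^2\big|\le2\eta .$$

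For the first bound, draw $\hat Y$ and then a value from $p(\hat Y)$. The resulting pair has a law within $\eta$ of that of $(X,Y)$, and hence within $2\eta$ of that of $(\hat X,\hat Y)$. The Euclidean distance between probability vectors is at most twice their variation distance.

For the second, let $e_X$ be the indicator vector of $X$. Then $1-E|p(Y)|^2$ is the minimum of $E|e_X-g(Y)|^2$ over functions $g$ whose values are probability vectors. This loss lies in $[0,2]$, so the two minima differ by at most $2\eta$.
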